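# Diversity Tests and Sperner's Lemma: Quantum Systems Evade Exactly the Torsion Obstructions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The diversity test for selective influences bounds the probability that several outputs take distinct values by a sum of such probabilities over the other faces of a stacked polytope. What happens if the polytope is replaced with an arbitrary simplicial complex, and can the resulting test fail with certainty in quantum mechanics? The test is valid whenever the distinguished face has a nonzero integral cohomology class, which is a form of Sperner's lemma. We show that a quantum system can violate it totally, on a suitable subdivision, if and only if this class has finite order. Sperner's lemma for a closed manifold of dimension at least two therefore survives quantum colorings precisely when the manifold is orientable. From dimension three on, two entangled outputs suffice, all other outputs being deterministic. They also suffice for non-orientable surfaces of genus at least four, but not for the projective plane or the Klein bottle.

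## 1. Introduction

This paper is about inequalities of the form

$$D(t)\le\sum_{\sigma\ne t}D(\sigma).\tag{1}$$

Here $\sigma$ ranges over the $d$-dimensional faces of a simplicial complex whose vertices are values of experimental factors, and $t$ is a distinguished face, the *root*. Each face picks out $d+1$ jointly observed random outputs with values, or *colors*, in $\{0,\ldots,d\}$. The number $D(\sigma)$ is the probability that their colors are all different, in which case the face is called *rainbow*.

Dzhafarov and Kujala (2011, Section 6.2) derived such inequalities as necessary conditions for each output being influenced by its own factor only. Their complexes are obtained from the boundary of a simplex by repeatedly inserting a vertex into a face. They also noted that selectivity of influences is formally the problem of classical explanations of quantum entanglement. We ask how the topology of the complex determines what a quantum system can do to (1). In particular, when can the root have a fixed rainbow coloring while no other face is ever rainbow?

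### 1.1 An illustration: Three binary factors

Take three factors with two values each, and three outputs with three colors. The eight treatments are the faces of an octahedron. If the influences are selective, the outputs can be read off one random coloring of the six vertices. Every coloring has an even number of rainbow faces, so the root is never the only one, and (1) follows.

This argument works on every closed surface. On an orientable surface there is a second argument: the rainbow faces, counted with their orientations, add up to zero. The two arguments part ways when indicators of events are replaced with projection operators. The signed count is a linear identity and remains true. The parity argument requires all vertices to be colored at once, and we will see that its conclusion becomes false.

### 1.2 History and related notions

The parity statement is Sperner's (1928) lemma in its version for manifolds (Fan, 1967; Musin, 2015). Passing from it to (1) is an instance of the logical Bell inequalities of Abramsky and Hardy (2012). Simplicial inequalities over arbitrary cycles, and the metrics obtained from coboundaries, were studied by Barkan-Vered, Bennett, and Nayyeri (2023). Section 3 adapts these known ideas.

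Cohomology has been used to certify that given quantum models have no classical explanation (Abramsky, Mansfield, & Barbosa, 2012; Okay, Roberts, Bartlett, & Raussendorf, 2017). Arkhipov (2012) and Okay and Raussendorf (2020) relate the quantum solvability of linear constraints to planarity and to fundamental groups. Closest in spirit to our construction is the result of Cui, Mančinska, Nezhadi, and Roberson (2025) that complete graphs of odd order at least seven have quantum perfect matchings. That is a quantum failure of the same pairing principle that underlies Sperner's lemma. To our knowledge, it has not been asked for which spaces the lemma itself fails. Theorems 4.1 and 5.1 are the new results.

### Plan of the paper

Section 2 fixes the terminology. Section 3 gives the cohomological reasons for which (1) holds or cannot fail totally. Section 4 shows that these are the only reasons. Section 5 treats surfaces, with one proof deferred to the appendix.

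## 2. Basic Notions

### 2.1 Factors, treatments, complexes

*Factors* are disjoint finite sets of *factor points*. A *treatment* contains one point from each factor, and not all treatments need be allowed. A *system* has one output for each factor and specifies the joint distribution of the outputs at each allowed treatment. All outputs take values in $\{0,\ldots,d\}$, and $d\ge2$ throughout.

We always assume *marginal selectivity*: the joint distribution of any set of outputs depends only on the points of the corresponding factors.

Let $K$ be a finite simplicial complex all of whose maximal simplices, or *facets*, have dimension $d$. Let $t$ be a facet. A *system on* $K$ is one in which the vertices of $K$ are factor points and each facet is contained in an allowed treatment. Each simplex then has a well-defined random coloring.

The quantity $D(\sigma)$ is the diversity function $P^{(d+1)}$ of Dzhafarov and Kujala, summed over all orderings of $\sigma$. For their complexes, (1) is their inequality summed over all renamings of the colors.

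**Definition 2.1.** A system on $K$ is a *total violation* if $t$ receives one fixed rainbow coloring with probability 1, and $D(\sigma)=0$ for every other facet.

### 2.2 Three kinds of systems

A system is *selective* if there are jointly distributed random colors $H_v$, one for each factor point $v$, whose restriction to each allowed treatment is distributed as the outputs. This is the Joint Distribution Criterion (Dzhafarov & Kujala, 2011; cf. Fine, 1982).

A system is *quantum* if it is given by a unit vector $\psi$ in a finite-dimensional Hilbert space and, for each factor point $v$, orthogonal projections $E_{v,0},\ldots,E_{v,d}$ summing to the identity. Projections belonging to points of one allowed treatment must commute. At that treatment, the colors $(a_v)$ have probability $\|\prod_vE_{v,a_v}\psi\|^2$.

An *entangled pair* of local dimension $k$ is a quantum system on $\mathbb C^k\otimes\mathbb C^k$, with exactly $d+1$ factors, of the following form. The projections of one factor act on the first component, and those of a second factor act on the second. Every remaining output is a deterministic function of its own factor point. Such a system is defined for all combinations of factor points, so it is an ordinary Bell experiment.

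### 2.3 The class of the root

Orient $t$, and let $[t]\in H^d(K;\mathbb Z)$ be the class of the cochain that equals 1 on $t$ and 0 on the other facets.

By a *subdivision of* $(K,t)$ we mean a simplicial subdivision of $K$ with a root contained in $t$. The subdivision isomorphism takes the class of the new root to $\pm[t]$. The order of $[t]$ is therefore the same for all subdivisions.

**Example 2.2.** For a closed connected manifold, $[t]$ generates $H^d(K;\mathbb Z)$. Its order is infinite if the manifold is orientable, and 2 otherwise. Any finite order $m$ is obtained by attaching a $d$-ball to a $(d-1)$-sphere by a map of degree $m$, with the root inside the ball. □

## 3. Cohomological Tests

**Theorem 3.1.** *If $[t]\ne0$, every selective system on $K$ satisfies* (1).

*Proof.* A coloring is a simplicial map from $K$ to the $d$-simplex. The top cochain of the simplex is a coboundary, and hence so is its pullback. The pullback is $\pm1$ on rainbow facets and 0 elsewhere. Thus $t$ cannot be the only rainbow facet. Apply this to the coloring $v\mapsto H_v$ and use the union bound. □

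**Theorem 3.2.** *If $[t]$ has infinite order, there is a real $d$-cycle $\zeta$ with $\zeta_t=1$, and no system on $K$ is a total violation. Moreover, every quantum system on $K$ satisfies*

$$\sqrt{D(t)}\le\sum_{\sigma\ne t}|\zeta_\sigma|\sqrt{D(\sigma)}.\tag{2}$$

*Proof.* The class $[t]$ is nonzero in real cohomology, which is dual to real homology. This gives $\zeta$.

For a quantum system and an oriented facet $\sigma=(v_0,\ldots,v_d)$, put
$$J_\sigma=\det(E_{v_i,a})_{i,a=0}^d .$$
The entries commute. The operator $J_\sigma$ is the sign of the coloring on rainbow outcomes and is 0 on the others, so $\|J_\sigma\psi\|^2=D(\sigma)$.

Add all other columns to column 0, which turns it into a column of identities, and expand along it:
$$J_\sigma=\sum_i(-1)^iR_{\sigma\setminus v_i},\qquad R_\eta=\det(E_{v,a})_{v\in\eta,\ 1\le a\le d}.$$
Since $R_\eta$ depends only on the oriented simplex $\eta$, and $\partial\zeta=0$, we have $\sum_\sigma\zeta_\sigma J_\sigma=0$. Applying this to $\psi$ gives (2).

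For an arbitrary system, replace $E_{v,a}$ with the indicator of $v$ having color $a$, and take expectations. By marginal selectivity, $\mathrm E[R_\eta]$ does not depend on the facet containing $\eta$. Hence $\sum_\sigma\zeta_\sigma\mathrm E[J_\sigma]=0$. For a total violation this sum would be $\pm1$. □

**Example 3.3.** In the octahedron of Section 1.1, let the first two outputs use only colors 0 and 1. Let the third equal 2 at the point of its factor that belongs to the root, and 0 at the other point. Then (1) becomes
$$p_{11}\le p_{12}+p_{21}+p_{22},$$
where $p_{xy}$ is the probability that the first two outputs differ. This is the inequality of Clauser, Horne, Shimony, and Holt (1969), which entangled pairs violate. So the square roots in (2) cannot be dropped. □

**Remark 3.4.** Stacked polytopes with distinct vertices yield no test at all in a completely crossed design. The last inserted vertex and its $d+1$ neighbors lie pairwise in common facets. They therefore belong to distinct factors, and hence to a single treatment. The simplicial inequality used at that step then holds automatically, and one can undo the step and repeat.

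## 4. Torsion Criterion

**Theorem 4.1 (Torsion Criterion).** *The following are equivalent:*

1. *$[t]$ has finite order.*
2. *Some subdivision of $(K,t)$ admits a total violation.*
3. *Some subdivision admits a total violation by a quantum system with $d+1$ factors.*

*For $d\ge3$ they are also equivalent to:*

4. *Some subdivision admits a total violation by an entangled pair.*

*By contrast, some subdivision admits a total violation by a selective system if and only if $[t]=0$.*

Classically, a coloring with no rainbow facet is a map into the boundary of the simplex of colors. We enlarge this sphere to a space that plays the same role for quantum colorings. We then show that in the larger space the sphere becomes divisible by any prescribed integer.

### 4.1 Doors and rooms

Fix $k$. Let $V$ be the real space of Hermitian $k\times k$ matrices, with inner product $\langle\xi,\xi'\rangle=\operatorname{tr}(\xi\xi')/k$. A *label* is an element $\xi\in V$ orthogonal to $I-\xi$. A *splitting* is a tuple $(\xi_0,\ldots,\xi_d)$ of pairwise orthogonal elements with sum $I$. Its entries are labels, and they may be zero.

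If $\xi,\xi'$ are orthogonal labels, then $\xi+\xi'$ is a label and $(\xi,\xi',I-\xi-\xi',0,\ldots,0)$ is a splitting. Every projection is a label. Two projections are orthogonal in $V$ exactly when their product is zero.

Build a cell complex $W$ as follows, with names borrowed from the familiar proof of Sperner's lemma.

- Start with the $(d-2)$-skeleton of the simplex whose vertices are the colors.
- For every color $j$ and label $\xi$, attach a *door* $(j,\xi)$. This is a $(d-1)$-simplex whose vertices are all colors except $j$.
- For every splitting, attach a *room*. This is a $d$-simplex with faces $(0,\xi_0),\ldots,(d,\xi_d)$.

Let $W_p$ be the subcomplex in which all labels are projections. The doors $(j,0)$ form a sphere $S\subset W_p$. Identify $\partial t$ with $S$ by numbering the vertices of $t$, and let $K^\circ$ be $K$ without the interior of $t$.

**Lemma 4.2.** *If the identification $\partial t\to S$ extends to a continuous map $K^\circ\to W$, then some subdivision admits a total violation by a quantum system with $d+1$ factors. If the map takes values in $W_p$, the system can be an entangled pair of local dimension $k$.*

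*Proof. The subdivision.* The image lies in a finite subcomplex of $W$ (respectively $W_p$). Glue $t$ to it along $S$ as one more cell. The barycentric subdivision of the result is a simplicial complex whose vertices are the cells and whose simplices are the chains of cells.

We use the relative simplicial approximation theorem (Zeeman, 1964). It states that a map of finite complexes that is simplicial on a subcomplex can be replaced with a simplicial map having the same restriction, after a subdivision that leaves the subcomplex intact. It gives a subdivision $L$ of $K$ and a simplicial map $f$ from $L$ to the barycentric subdivision just described. Here $L$ subdivides $t$ barycentrically, $f$ is the identity on $t$, and $f$ sends $K^\circ$ into $W$ (respectively $W_p$).

For a vertex $v$ of $L$, let $g(v)$ be the largest color of the cell $f(v)$. For a simplex $\rho$ of $L$, the cells $f(v)$, $v\in\rho$, form a chain. Let $C(\rho)$ be the face of the largest of them that is spanned by the set of colors $g(\rho)$. If $\rho'\subset\rho$, then $C(\rho')$ is the face of $C(\rho)$ spanned by $g(\rho')$. Exactly one simplex $\rho_*$ has $C(\rho_*)=t$, namely the chain $\{0\}\subset\{0,1\}\subset\cdots$ of faces of $t$.

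The subdivision we use is the barycentric subdivision of $L$. The factor $\alpha_i$ consists of the $i$-dimensional simplices of $L$. The treatments, which are the facets, are the flags $\rho_0\subset\cdots\subset\rho_d$.

*The outputs.* Call $\max g(\rho)$ the default color of $\rho$. The output at the factor point $\rho$ is defined by three rules.

- If $C(\rho)$ is a door $(j,\xi)$, it is $j$ on an event associated with $\xi$, and the default color otherwise.
- If $C(\rho)$ is a room $(\xi_0,\ldots,\xi_d)$, it is $j$ on the event associated with $\xi_j$.
- In all other cases, including $\rho=\rho_*$, it is the default color.

Only the outputs for $\alpha_{d-1}$ and $\alpha_d$ can be random.

If all labels are projections, take $\psi=k^{-1/2}\sum_ie_i\otimes e_i$. Represent the event associated with $\xi$ by $\xi\otimes I$ for $\alpha_d$, and by $I\otimes\xi^{\mathsf T}$ for $\alpha_{d-1}$. These two projections agree on $\psi$. This is the usual way of sharing a Kochen–Specker configuration between two parties (see Cleve, Høyer, Toner, & Watrous, 2004).

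In general, take the complexification of $V$ as the Hilbert space, with $\psi=I$. Represent the event associated with $\xi$ by the orthogonal projection onto $\mathbb C\xi$, which sends $\psi$ to $\xi$. In a room, the orthogonal complement of $\xi_0,\ldots,\xi_d$ is orthogonal to $\psi$, and we add it to the outcome 0. The projections of a room then commute with those of each of its doors.

In both constructions, the projections within a treatment commute, and two events in one treatment that are associated with the same label coincide almost surely. An event associated with the label 0 has probability zero.

*The violation.* Consider a flag with $\rho_d\ne\rho_*$. If $g(\rho_{d-1})$ has fewer than $d$ colors, the first $d$ outputs all lie in this set, so two of them coincide. Otherwise $C(\rho_{d-1})$ is a door $(j,\xi)$, and $C(\rho_d)$ is either the same door or a room with $\xi_j=\xi$. The first $d-1$ outputs differ from $j$, and each of the last two equals $j$ exactly when the other does. So the color $j$ occurs twice or not at all. In neither case is the flag rainbow.

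If $\rho_d=\rho_*$, all the doors involved have label 0, so all outputs take their default colors. These are nondecreasing along the flag, and exactly one flag gives $0,1,\ldots,d$. We take that flag as the root. □

### 4.2 Three properties of the space of doors and rooms

**Lemma 4.3 (Additivity).** *There are elements $x(\xi)\in\pi_{d-1}(W)$, one for each label, such that*
$$x(\xi+\xi')=x(\xi)x(\xi')\quad\text{whenever }\xi\perp\xi',\tag{3}$$
*and the sphere $S$, suitably oriented, represents $z=x(I)$. The same holds for $W_p$, with projections as labels.*

*Proof.* First let $d=2$. Write $a_\xi,b_\xi,c_\xi$ for the doors $(0,\xi),(1,\xi),(2,\xi)$, directed $1\to2$, $2\to0$, $0\to1$, respectively. Put $x(\xi)=a_\xi a_0^{-1}$.

The rooms $(\xi,\xi',I-\xi-\xi')$ and $(\xi+\xi',0,I-\xi-\xi')$ share their last door. Hence, up to homotopy,
$$a_\xi b_{\xi'}=a_{\xi+\xi'}b_0 .$$
The case $\xi=0$ gives $a_0^{-1}a_{\xi'}=b_{\xi'}b_0^{-1}$. Therefore
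$$x(\xi)x(\xi')=a_\xi b_{\xi'}b_0^{-1}a_0^{-1}=x(\xi+\xi').$$
The room $(I,0,0)$ gives $a_0b_0c_0=x(I)^{-1}$.

Now let $d\ge3$. The $(d-2)$-skeleton of $W$ lies in the $(d-1)$-sphere $S$, so $W$ is $(d-2)$-connected. By the Hurewicz theorem, $\pi_{d-1}(W)=H_{d-1}(W)$. Orient the doors as faces of the boundary of the color simplex, and pad the splittings above with zeros. The same computation then applies to chains modulo boundaries.

If $\xi,\xi'$ are projections, all cells used lie in $W_p$. □

**Lemma 4.4 (Divisibility).** *For every $m\ge1$ there is a $k\ge2$ with the following property. If a function $x$ from the projections on $\mathbb C^k$ to an abelian group $G$ is additive on orthogonal pairs, then $x(I)\in mG$.*

The counting below is of the kind used for orthogonality graphs by Godsil and Newman (2008). For parity proofs built from Hadamard matrices, see Lisoněk (2019).

*Proof.* Suppose an $N\times N$ matrix has orthogonal rows $h_1,\ldots,h_N$ whose entries are $q$th roots of unity. Let $\Gamma$ be the group of all $q^N$ vectors with such entries, under coordinatewise multiplication. Let $P_u$ be the projection onto the line through $u$.

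For each $u\in\Gamma$, the vectors $h_1u,\ldots,h_Nu$ form an orthogonal basis. So an additive function $x$ on the projections on $\mathbb C^N$ satisfies $x(I)=\sum_ix(P_{h_iu})$. Summing over $u$ gives
$$q^N x(I)=N\sum_{u\in\Gamma}x(P_u).$$
Hence $x(I)\in nG$ for every divisor $n$ of $N$ that is coprime to $q$.

Write $m=2^am'$ with $m'$ odd. Let $\omega=e^{2\pi i/3}$, and consider the matrix of powers of $\omega$ with exponents
$$\begin{pmatrix}0&0&0&0&0&0\\0&0&1&2&2&1\\0&1&0&1&2&2\\0&2&1&0&1&2\\0&2&2&1&0&1\\0&1&2&2&1&0\end{pmatrix}.$$
Its rows are orthogonal, because the difference of any two rows of exponents contains each residue modulo 3 twice. Its $a$th Kronecker power gives divisibility by $2^a$ in dimension $6^a$.

By Dirichlet's theorem there is a prime $p\equiv-1\pmod{4m'}$. Since $p\equiv3\pmod4$, there is a $\pm1$ matrix of order $p+1$ with orthogonal rows (Paley, 1933). It gives divisibility by $m'$ in dimension $p+1$.

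Take $k=6^a(p+1)$. Applying the two results to $P\mapsto x(P\otimes I)$ and $P\mapsto x(I\otimes P)$, we get $x(I)\in2^aG\cap m'G=mG$. □

For $d=2$ the group in Lemma 4.3 need not be abelian. This is why we need labels other than projections.

**Lemma 4.5 (Commutativity).** *If $d=2$ and $k\ge2$, then $x(P)$ and $x(Q)$ commute in $\pi_1(W)$ for all projections $P,Q$.*

*Proof.* The four numbers
$$\langle P,Q\rangle,\quad\langle P,I-Q\rangle,\quad\langle I-P,Q\rangle,\quad\langle I-P,I-Q\rangle$$
are nonnegative and sum to 1. Use them as the probabilities of the points $1,2,3,4$. In the real $L^2$ space of this distribution, the functions $1,\mathbf 1_{\{1,2\}},\mathbf 1_{\{1,3\}}$ have the same Gram matrix as $I,P,Q$. Since $\dim V\ge4$, there is a linear isometry of this $L^2$ space into $V$ that takes the first triple to the second.

The images $\xi_1,\ldots,\xi_4$ of the indicators of the four points are pairwise orthogonal labels. By (3), the elements $x(\xi_i)$ commute with one another, and
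$$x(P)=x(\xi_1)x(\xi_2),\qquad x(Q)=x(\xi_1)x(\xi_3).\qquad\square$$

### 4.3 Proof of the criterion

We use Hopf's extension theorem (Spanier, 1966, Chapter 8, Section 1). It states that, for a subcomplex $A$ of a finite complex $X$ of dimension at most $d$, a map $\varphi:A\to S^{d-1}$ extends over $X$ if and only if $\delta\varphi^*\iota=0$ in $H^d(X,A;\mathbb Z)$. Here $\iota$ generates $H^{d-1}(S^{d-1};\mathbb Z)$.

In our case $H^d(K^\circ,\partial t)\cong H^d(K,t)\cong H^d(K)$, and for a map of degree $m$ the obstruction is $\pm m[t]$. Thus
$$\text{a map }\partial t\to S^{d-1}\text{ of degree }m\text{ extends over }K^\circ\iff m[t]=0.\tag{4}$$

Statements 3 and 4 of Theorem 4.1 each imply statement 2, which implies statement 1 by Theorem 3.2.

Suppose $m[t]=0$ with $m\ge1$, and choose $k$ by Lemma 4.4. For $d\ge3$, let $G=\pi_{d-1}(W_p)$. For $d=2$, let $G$ be the subgroup of $\pi_1(W)$ generated by the $x(P)$ with $P$ a projection. In both cases $G$ is abelian, in the second by Lemma 4.5. By Lemmas 4.3 and 4.4, $z=y^m$ for some $y\in G$.

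Represent $y$ by a map from $S^{d-1}$, and compose it with the extension $K^\circ\to S^{d-1}$ given by (4). With a suitable orientation, the restriction of the composite to $\partial t$ represents $y^m=z$. This restriction is therefore homotopic to the identification $\partial t\to S$. By the homotopy extension property, the identification itself extends over $K^\circ$, with values in $W_p$ if $d\ge3$. Lemma 4.2 now gives statement 3, and for $d\ge3$ statement 4.

Finally, if $[t]=0$, then by (4) the identification extends to a map into $S$ itself. Lemma 4.2 with $k=1$ gives a total violation in which every output is a function of its own factor point. This system is selective. The converse is Theorem 3.1. □

**Corollary 4.6.** *Let $K$ triangulate a closed connected manifold of dimension $d\ge2$. Every selective system on any subdivision satisfies* (1). *If the manifold is orientable, a quantum system on any subdivision that has $D(t)>0$ has $D(\sigma)>0$ for some other facet. If it is not orientable, some subdivision admits a quantum total violation.*

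*Proof.* Combine Example 2.2 with Theorems 3.1, 3.2, and 4.1. □

## 5. Surfaces

The restriction $d\ge3$ in statement 4 of Theorem 4.1 cannot be removed.

**Theorem 5.1.** *Let $K$ triangulate the connected sum of $h\ge1$ projective planes.*

*(a) If $h\ge4$, some subdivision admits a total violation by an entangled pair of local dimension 4.*

*(b) If $h\le2$, no subdivision admits a total violation by an entangled pair of any local dimension.*

Part (b) is proved in the appendix.

*Proof of (a).* The surface $K^\circ$ deformation retracts onto a wedge of $h$ circles, and its boundary represents the product of the squares of the generators. By Lemma 4.2 and homotopy extension, it suffices to write $z$ as a product of four squares in $\pi_1(W_p)$, with $k=4$.

Let $X,Y,Z$ be the Pauli matrices. Take the following six observables, which up to sign belong to the square of Peres (1990) and Mermin (1990). Their indices are read modulo 6.
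$$U_1,\ldots,U_6=X\otimes1,\ \ 1\otimes X,\ \ -Z\otimes X,\ \ Y\otimes Y,\ \ Z\otimes Z,\ \ 1\otimes Z.$$
Consecutive observables commute. The products $U_iU_{i+1}$ for $i=1,2,3$ are $X\otimes X$, $-Z\otimes1$, $-X\otimes Z$. For $i=4,5,6$ they are the negatives of these, in the same order.

Put
$$Q_i=\tfrac12(I+U_i),\qquad P_i^+=Q_i(I-Q_{i+1}),\qquad P_i^-=(I-Q_i)Q_{i+1}.$$
Then $P_i^++P_i^-=\frac12(I-U_iU_{i+1})$. Hence the four projections $P_i^\pm,P_{i+3}^\pm$ are pairwise orthogonal and sum to $I$.

Define
$$s_i=x(Q_i)x(Q_{i+1})^{-1}=x(P_i^+)x(P_i^-)^{-1},\qquad f_i=x(P_i^-)x(P_{i+3}^+).$$
The first expression for $s_i$ gives $s_1s_2\cdots s_6=1$. The second, together with (3), gives $s_{i+3}=z^{-1}f_i^2s_i$. Also, $z$ commutes with every $x(P)$, because $z=x(P)x(I-P)=x(I-P)x(P)$.

With $r=s_1s_2s_3$, it follows that
$$z^3=r\,f_1^2s_1f_2^2s_2f_3^2s_3=r\,f_1^2\,(s_1f_2s_1^{-1})^2\,(s_1s_2f_3s_2^{-1}s_1^{-1})^2\,r .$$
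Conjugating by $r$ and dividing by $z^2$ gives
$$z=(rz^{-1})^2\,f_1^2\,(s_1f_2s_1^{-1})^2\,(s_1s_2f_3s_2^{-1}s_1^{-1})^2.\qquad\square$$

**Remark 5.2.** For $d\ge3$ the last identity holds in an abelian group, so $z$ is a square already for $k=4$. Every closed connected non-orientable triangulated manifold of dimension at least three therefore has a subdivision on which two entangled four-level systems give a total violation.

## 6. Conclusion

Once the diversity test is extended to arbitrary complexes, the order of one cohomology class determines which systems can violate it totally on a subdivision.

| Order of $[t]$ | Selective systems | Quantum systems | Systems with marginal selectivity |
|---|---|---|---|
| 1 | yes | yes | yes |
| finite, greater than 1 | no | yes | yes |
| infinite | no | no | no |

Selective influences are constrained by integral cohomology, and quantum systems only by real cohomology. For total violations of these tests, and up to subdivision, quantum mechanics achieves everything that marginal selectivity permits.

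The criterion is complete for quantum systems in every dimension $d\ge2$, and for entangled pairs when $d\ge3$. Among closed surfaces, one case remains undecided for entangled pairs: the connected sum of three projective planes. We also do not know whether local measurements on three entangled components can give a total violation on the projective plane. Our proof gives no bound on the size of the subdivision.

## Appendix: The Projective Plane and the Klein Bottle

We prove Theorem 5.1(b). The idea is to represent a projection $P$ by the loop $\theta\mapsto e^{i\theta P}$, which respects (3). The group generated by these loops is studied by Dietzel and Rump (2022), but none of their results is needed here.

Suppose an entangled pair is a total violation on some triangulation. Every triangle has a vertex $u$ from the first measuring factor, a vertex $v$ from the second, and a vertex $w$ with a deterministic color $g(w)\in\mathbb Z_3$.

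*Projections on edges.* Compress the measurements to the supports of the two reduced states. They become positive semidefinite matrices $A_{u,a}$ and $B_{v,b}$ that sum to $I$ over the colors. The coefficient matrix $\Psi$ of $\psi$ becomes square and invertible. The colors $(a,b)$ have probability $\operatorname{tr}(\Psi^*A_{u,a}\Psi B_{v,b}^{\mathsf T})$. If this is zero, then
$$A_{u,a}\tilde B_{v,b}=0,\qquad\text{where }\tilde B_{v,b}=\Psi B_{v,b}^{\mathsf T}\Psi^{-1}.$$

An edge $e=uv$ lies in two triangles, with third vertices $w,w'$. Call it *active* if $g(w)\ne g(w')$, and then let $c$ be the remaining color.

If $e$ is active and not in the root, neither triangle can be rainbow. So it is impossible for exactly one of $u,v$ to have color $c$, and hence
$$A_{u,c}=A_{u,c}\tilde B_{v,c}=\tilde B_{v,c}.$$
This matrix is Hermitian and idempotent. Denote it by $P_e$.

On the edge $e_0=u_0v_0$ of the root, the two outputs have fixed distinct colors. The third vertex of the root has the remaining color. The third vertex of the adjacent triangle must have the color of $u_0$ or of $v_0$. So $e_0$ is active, and one of $A_{u_0,c},\tilde B_{v_0,c}$ is $I$ while the other is 0. Put $P_{e_0}=A_{u_0,c}$.

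*Products around cells.* Consider the cell decomposition dual to the graph of the edges $uv$. Its vertices are the $w$'s, it has an edge $ww'$ across each $e=uv$, and it has a 2-cell around each $u$ and each $v$. Let $\varepsilon\in\{0,\pm1\}$ be congruent to $g(w')-g(w)$ modulo 3. For real $\theta$, assign to the directed edge $w\to w'$ the matrix
$$\exp\!\big(i\varepsilon\theta(P_e-\tfrac13I)\big),$$
understood as $I$ when $\varepsilon=0$.

Around a vertex $u$, the matrices $P_e$ that occur are among $A_{u,0},A_{u,1},A_{u,2}$. Those belonging to different colors are projections with sum at most $I$, so they are orthogonal and commute. The colors $g(w)$ around $u$ trace a closed walk on the triangle $\mathbb Z_3$. This walk traverses each of the three sides the same net number $n$ of times. The product around the cell is therefore
$$\exp\Big(in\theta\sum_c(A_{u,c}-\tfrac13I)\Big)=I.$$

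The same holds around each $v\ne v_0$, because the $\tilde B_{v,c}$ are simultaneously similar to positive semidefinite matrices summing to $I$. Around $v_0$, the matrix $P_{e_0}$ differs from $\tilde B_{v_0,c}$ by $\pm I$, so the product is $e^{\pm i\theta}I$.

*The contradiction.* For each $\theta$ we thus have a representation of the fundamental group of the surface punctured at $v_0$. It takes the loop around the puncture to $e^{\pm i\theta}I$. Represent the standard generators by closed edge paths. For $h\le2$, their matrices satisfy
$$a(\theta)^2\,b(\theta)^2=e^{\pm i\theta}I,$$
where $b\equiv I$ if $h=1$.

Both $a$ and $b$ are analytic in $\theta$ and equal $I$ at $\theta=0$. They also equal $I$ at $\theta=2\pi$: each edge then contributes $e^{-2\pi i\varepsilon/3}I$, and the $\varepsilon$'s along a closed path sum to a multiple of 3.

For small $\theta$, the matrices $a(\theta)$ and $e^{\pm i\theta/2}b(\theta)^{-1}$ are close to $I$ and have the same square. Squaring is injective near $I$, so they are equal. By analyticity, $a(\theta)b(\theta)=e^{\pm i\theta/2}I$ for all real $\theta$. At $\theta=2\pi$ this reads $I=-I$, a contradiction. □
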